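# Closed-Form Group Lasso Shrinkage: Tight Regret for Group Adagrad and a Repelling Minimizer for Group Adam

Claude

*Autonomous unpublished manuscript*

**Abstract.** The group lasso optimizers of Yue et al. have an $O(\sqrt T)$ regret bound for an exact update, but they are run with a modified closed-form shrinkage step. We determine what this modification costs when only the group penalty is used. Consider Group Adagrad on a group of size at least two, with convex losses, bounded gradients and bounded iterates. Its worst-case regret is $\Theta(\sqrt{T\log T})$ for every fixed step size and threshold $\lambda>0$. For thresholds between a positive constant and $T^{1-\delta}$, the best step size gives $\Theta(\sqrt{\lambda T}\log^{1/4}T)$. At $\lambda\asymp\sqrt T$, the scale needed to keep a pure noise feature at zero, this is $T^{3/4}\log^{1/4}T$. The exact proximal step has the same deletion test and attains $O(\sqrt T)$. We also find the regret of a family of shrinkage rules containing both closed forms of Yue et al., and exactly one member attains $O(\sqrt T)$. Finally, large thresholds can make a minimizer repelling. For Group Adam with a constant step size, no damping and $\lambda\ge C/(1-\beta_1)$, we give a noiseless regression problem in the plane on which the loss never falls below a fixed fraction of its initial value.

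## 1 Introduction

Click-through rate models keep an embedding vector for each feature, and a feature can be deleted only if its whole vector is zero. Yue et al. [14] produce such zeros by adding the sparse group lasso to adaptive optimizers. They prove $O(\sqrt T)$ regret for the resulting minimization step. Their experiments use a simplified step that this proof does not cover. In this paper we ask how much of the guarantee can be extended to the simplified step.

### 1.1 Regularized Adaptive Methods

Adding a convex penalty to FTRL-Proximal increases the standard regret bound by the penalty of the comparator [10]. For the group lasso, the difficulty is computational. With a diagonal preconditioner, the proximal step generally requires a scalar root search for each group [5,6]. Deleu and Bengio [5] and Huang and Lee [8] analyze iterative solvers for this step. Yue et al. avoid the search by multiplying the preconditioned point by an explicit scalar.

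### 1.2 Lower Bounds for Adaptive and Online Methods

Projected Adam can fail on convex losses without any penalty [12,7]. The failure studied here has a different source. It affects Adagrad, and in our Adam example the second moment is constant.

The closest earlier work turns circulation into regret. Ahunbay [1] and Soleymani, Farina and Jaillet [13] obtain linear regret against nonconservative deviations. Barakat et al. [4] obtain linear regret for gradient descent on certain hidden-convex losses. The idea of steering a learner around a loop is taken from this literature. Here the losses are convex, the comparator is fixed, and the circulation comes from the optimizer itself. Moreover, each lap enlarges the preconditioner, which reduces the regret gained on later laps. Balancing these effects gives our rates. We know of no earlier lower bound caused by this shrinkage step.

### 1.3 Motivation

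The threshold $\lambda$ controls sparsity, so the dependence of the regret on $\lambda$ matters. Suppose a group receives independent fair gradients $\pm\mathbf e_1$. Under the implemented rule of Section 2, it stays zero through round $T$ exactly when the associated random walk stays in $[-\lambda,\lambda]$. This has probability at least $1-T/\lambda^2$ by Kolmogorov's inequality. The probability tends to zero if $\lambda=o(\sqrt T)$. Keeping noise out of the model therefore requires $\lambda\gtrsim\sqrt T$.

For the exact step, the threshold adds $O(\lambda)$ to the regret, which is harmless at this scale. We show that for the implemented step it multiplies the optimally tuned regret by $\sqrt\lambda\log^{1/4}T$.

### 1.4 Outline of Contents

Section 2 describes the update rules and computes their circulation. Section 3 gives matching upper and lower regret bounds. Section 4 gives counterexamples with a fixed objective, and Section 5 concludes. The proofs are in Appendices A–E.

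### 1.5 Notations and Technical Background

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|x\|_M^2=x^\top Mx$, and $\mathbf e_i$ for the coordinate vectors. The block soft threshold
$$S(w)=(1-1/\|w\|)_+\,w,\qquad S(0)=0,$$
is $1$-Lipschitz. In round $t$ the optimizer plays $x_t\in\mathbb R^d$ and receives a subgradient $g_t$ of a convex loss $f_t$ at $x_t$. At a kink of a piecewise affine loss, it receives the gradient of any active piece. The regret is
$$\mathcal R_T=\sum_{t=1}^Tf_t(x_t)-\min_x\sum_{t=1}^Tf_t(x).$$

A run is *admissible* if all subgradients of the losses lie in $[-1,1]^d$, and $\sum_tf_t$ has a minimizer $x^*$ with $\|x_t-x^*\|_\infty\le1$ for all $t\le T$. These are the boundedness hypotheses of [14, Corollary 1], normalized. The momentum condition in [14] enters its proof only through the momentum coefficient, which is zero for Adagrad.

## 2 Algorithm

### 2.1 Closed-form Rules

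We set the $\ell_1$ and $\ell_2$ penalties to zero, as in the first experiment of [14, Section 4.2]. Unless stated otherwise, there is one group, of size $d$. Let $H_t=\sqrt{V_t}/\alpha$ be the diagonal preconditioner and $\Delta_t=H_t-H_{t-1}$. Starting from $x_1=s_0=0$, the optimizer computes
$$s_t=s_{t-1}-m_t+\Delta_tx_t,\tag{1}$$
$$x_{t+1}=\Big(1-\frac{\lambda}{\|H_t^{-p}s_t\|}\Big)_+H_t^{-1}s_t=\lambda H_t^{p-1}S\big(H_t^{-p}s_t/\lambda\big).\tag{2}$$
Here $p\in[0,1]$, and $\lambda=2^{-p}\sqrt d\,\lambda_{21}$ in the notation of [14]. Three values of $p$ are relevant.

- The value $p=0$ is the **implemented rule**, used in Algorithms 1–3 of [14].
- The value $p=1$ is the formula printed in Theorem 1 of [14].
- The value $p=1/2$ minimizes $-s_t\cdot x+\frac12\|x\|_{H_t}^2+\lambda\|H_t^{1/2}x\|$, the problem that this theorem sets out to solve. The substitution $y=H_t^{1/2}x$ turns $s_t$ into $H_t^{-1/2}s_t$, whereas the printed formula uses the power $-1$.

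We compare these rules with the **exact rule**
$$x_{t+1}=\arg\min_x\big\{-s_t\cdot x+\tfrac12\|x\|_{H_t}^2+\lambda\|x\|\big\}.\tag{3}$$
Both (3) and the implemented rule output zero exactly when $\|s_t\|\le\lambda$.

While $H_t$ is constant and $m_t=g_t$, the linear loss is $g_t\cdot x_t=-x_t\cdot(s_t-s_{t-1})$. The loss along a loop of states is thus approximately the negative of a line integral. The next lemma, proved in Appendix E.1, computes this integral.

**Lemma 1.** *Let $\nu$ be a norm, $M\succ0$, and $X(w)=(1-1/\nu(w))_+Mw$. Let $\theta>0$ and $\nu(b)=\nu(b')=1$. Let $\Gamma$ run straight from $0$ to $(1+\theta)b$, then along a rectifiable path in $\{\nu=1+\theta\}$ to $(1+\theta)b'$, and then straight back to $0$. Then*
$$\oint_\Gamma X\cdot dw=\frac\theta2\big(\|b'\|_M^2-\|b\|_M^2\big).$$

For $d\ge2$, all these integrals vanish if and only if $\nu$ is a multiple of $\|\cdot\|_M$. Taking $M=H_t^{-1}$ singles out $p=1/2$.

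### 2.2 Concrete Examples

**Group Adagrad** uses $m_t=g_t$, $V_0=\epsilon I$ and $V_t=V_{t-1}+\operatorname{diag}(g_t^2)$, where $\epsilon>0$.

**Group Adam** uses $m_t=\hat m_t/(1-\beta_1^t)$ and $V_t=\hat V_t/(1-\beta_2^t)$, where $\hat m_0=0$, $\hat V_0=0$ and
$$\hat m_t=\beta_1\hat m_{t-1}+(1-\beta_1)g_t,\qquad \hat V_t=\beta_2\hat V_{t-1}+(1-\beta_2)\operatorname{diag}(g_t^2).$$
This is Algorithm 2 of [14] with zero damping. Since $x_1=0$, we may put $H_0=H_1$.

Both names refer to $p=0$ unless another rule is specified.

## 3 Convergence and Regret Analysis

This section uses the Adagrad moments. Let $W_T^p(\alpha,\lambda)$ be the supremum of $\mathcal R_T$ over admissible runs of (1)–(2). Define $W_T^{\rm ex}$ in the same way for the exact rule. Put
$$U_T=\frac{d\sqrt{T+\epsilon}}{2\alpha}+\alpha d\sqrt T.$$

**Theorem 1.** *For all $\alpha,\lambda,\epsilon>0$ and $p\in[0,1]$,*
$$W_T^p\le U_T+\alpha^{1-p}\lambda\Big(dT\int_\epsilon^{\epsilon+T}v^{p-1}\,dv\Big)^{1/2}.\tag{4}$$
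*Moreover,*
$$W_T^{1/2}\le U_T+\lambda\sqrt{d/\alpha}\,(T+\epsilon)^{1/4},\qquad W_T^{\rm ex}\le U_T+\lambda\sqrt d.\tag{5}$$

The proof is in Appendix A. The bounds (5) are standard [10,14] and are included for comparison.

We next show that (4) is attained. Say that the optimizer is *at level $v$* if $d=2$, $s=0$ and $V=\operatorname{diag}(v,4v)$. The following lemma, proved in Appendix E.2, extracts regret while raising the level.

**Lemma 2.** *Let $p\in[0,1]\setminus\{1/2\}$ and $\theta\in(0,1]$. Put $\kappa=|2^{2p-1}-1|/2$ and $\eta_0=\kappa/300$. Let $\eta=\eta_0$ if $p=0$, and $\eta=\eta_0\theta$ otherwise. For $n\ge v\ge\epsilon$, define*
$$h=\sqrt v/\alpha,\qquad r=\lambda h^p,\qquad\gamma=\sqrt{v/n},$$
*and suppose that*
$$1/\eta\le r/\gamma\le\eta n/17.\tag{6}$$
*Then there is a sequence of at most $16n$ gradients, each of norm at most $\gamma$, that takes the optimizer from level $v$ to level $4v$ with*
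$$\max_t\|x_t\|\le\frac{2\theta r}{h},\qquad\sum_tg_t\cdot x_t\ge\frac{\kappa\eta\theta}{68}\,\alpha r\sqrt n.$$

For $p=0$ the gain is of order $\theta\alpha\lambda\sqrt n$ at every level. Dividing the horizon among order $\log T$ levels therefore gains a factor $\sqrt{\log T}$. For $p>0$, a single level of order $T$ suffices.

**Theorem 2.** *Fix $d\ge2$, $p\in[0,1]$ and $\alpha,\lambda,\epsilon>0$. As $T\to\infty$,*
$$W_T^p(\alpha,\lambda)=\begin{cases}\Theta(\sqrt{T\log T}),&p=0,\\ \Theta(\sqrt T),&p=1/2,\\ \Theta(T^{(1+p)/2}),&\text{otherwise}.\end{cases}$$

Thus the implemented rule misses $O(\sqrt T)$ for every positive threshold, and the printed formula has linear regret. Tuning the step size does not remove the loss.

**Theorem 3.** *Fix $d\ge2$, $\epsilon>0$ and $\delta\in(0,1)$. As $T\to\infty$, uniformly over $\delta\le\lambda\le T^{1-\delta}$,*
$$\inf_{\alpha>0}W_T^0(\alpha,\lambda)=\Theta\big(\sqrt{\lambda T}\,\log^{1/4}T\big).$$
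*In particular, for $\lambda=\sqrt T$ the optimally tuned regret is $\Theta(T^{3/4}\log^{1/4}T)$, whereas $W_T^{\rm ex}(1,\sqrt T)=O(\sqrt T)$.*

Both theorems are proved in Appendix B. The worst-case losses may depend on $T$ and on the parameters.

## 4 Counterexamples

A regret lower bound need not say anything about a fixed objective. The implemented rule, however, fails there too. Outside the deletion region, the Jacobian of $s\mapsto H^{-1}\lambda S(s/\lambda)$ is a product of two positive definite matrices. Its symmetric part can be indefinite, so a gradient step in $s$ can move $x$ uphill. This is related to the classical fact that a product of three positive definite matrices can have eigenvalues with negative real part [3].

### 4.1 Group Adagrad

We choose a function all of whose gradients produce ascent near its minimizer.

**Theorem 4.** *There is an absolute constant $\omega\in(0,1/6)$ with the following property. Let $\alpha,\epsilon>0$, $\lambda\ge\max\{1,\epsilon\}/\omega$ and $0<\tau\le\omega\alpha\lambda/\sqrt T$. On $\mathbb R^2$ define*
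$$f(x)=\tfrac14\Big(|x^{(1)}+3x^{(2)}-3\tau|+\omega\,|x^{(1)}-6\tau|\Big),$$
*so that $\min f=f(6\tau,-\tau)=0$ and $f(0)<\tau$.*

*a) Group Adagrad on $f$ satisfies $f(x_t)>\omega^2\tau$ for all $t\le T+1$.*

*b) Suppose also that $\lambda\le T/6$. Run Group Adagrad on $F(x,y)=\max\{f(x)-y,\,y\}$, with the scalar $y$ in a second group having the same threshold. Then $\min F=0$, but $F\ge\omega^2\tau/8$ at each of the first $T$ iterates and at their average.*

The proof is in Appendix C. The second group can be padded with unused coordinates, so that both groups have the same $\lambda_{21}$. Combining part b) with an example for small step sizes gives the following result, proved in Appendix E.3.

**Corollary 1.** *There are absolute constants $c,C>0$ such that the following holds for $T\ge2$, $0<\epsilon\le1$, $C\log T\le\lambda\le T/6$ and every $\alpha>0$. There is a stochastic convex problem with at most three variables, subgradients bounded by $1$ in $\ell_\infty$ and a minimizer in the unit $\ell_\infty$ ball, on which the last and the averaged iterate of Group Adagrad both have expected error at least $c\sqrt{\lambda/T}$.*

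At $\lambda=\sqrt T$, no step size therefore guarantees error $o(T^{-1/4})$ on this class, where projected stochastic gradient descent attains $O(T^{-1/2})$. Theorem 4 and Corollary 1 neither assume nor assert a bound on the iterates.

### 4.2 Group Adam

Consider noiseless absolute-loss regression with
$$a_1=(1,3),\quad a_2=(1,-3),\quad x^*=\frac{\alpha\lambda}{25\sqrt5}\Big(2,-\frac13\Big),\quad \ell_i(x)=|a_i\cdot(x-x^*)|.$$
Each epoch has 25 rounds. It presents $\ell_1$ 24 times and $\ell_2$ once, in any order. The objective $f=(24\ell_1+\ell_2)/25$ has minimum $0$, and $f(0)<\alpha\lambda$.

**Theorem 5.** *There are absolute constants $c,C>0$ such that, for all $\alpha>0$, $\beta_1,\beta_2\in[0,1)$ and $\lambda\ge C/(1-\beta_1)$, Group Adam satisfies*
$$f(x_t)\ge c\,\alpha\lambda\qquad\text{for every }t\ge1.$$
*With the exact rule (3) and the same parameters,*
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^Tf(x_t)\le\frac{C\alpha}{1-\beta_1}.$$

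The proof is in Appendix D. Taking $\alpha=1/\lambda$ fixes the data. As $\lambda\to\infty$, the long-run error of the exact rule then tends to zero, while every iterate of Group Adam has error at least $c$.

### 4.3 Discussion

Multiplying the losses in Theorem 5 by $G>0$ has the same effect on the iterates as dividing $\lambda$ by $G$. Hence every positive threshold has a counterexample with sufficiently small gradients. In this example $V_t$ is constant, so replacing it by its running maximum does not help.

These are worst-case statements with small constants. They contradict neither the experiments of [14] nor its analysis of the exact minimization step.

## 5 Conclusion

The $O(\sqrt T)$ guarantee of [14] cannot be extended to the implemented Group Adagrad. Theorems 2 and 3 give the rates that replace it under the same boundedness assumptions. For large thresholds, the shrinkage step can also repel Group Adagrad and Group Adam from the minimizer of a convex function.

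With the Adagrad moments there are two remedies. The exact rule keeps the deletion test but needs a root search. The rule $p=1/2$ keeps a closed form but makes the test depend on the second moment. It would be interesting to know whether repelling minimizers arise in trained embedding tables.

## Appendix

## A Proof of Theorem 1

Put $e_t=x_t-x^*$. By convexity, $\mathcal R_T\le\sum_tg_t\cdot e_t$. Comparison with an integral gives, for every coordinate $i$ and every $q\le1$,
$$\sum_{t=1}^Tg_{t,i}^2V_{t,ii}^{\,q-1}\le\int_\epsilon^{\epsilon+T}v^{q-1}\,dv.\tag{7}$$
Admissibility and (7) with $q=1/2$ imply
$$\tfrac12\|x^*\|_{H_0}^2+\tfrac12\sum_t\|e_t\|_{\Delta_t}^2+\tfrac12\sum_t\|g_t\|_{H_t^{-1}}^2\le U_T.\tag{8}$$

**Proof of (4).** Let $\xi_t=s_t-H_tx_{t+1}$ and $P_t=\frac12\|s_t-H_tx^*\|_{H_t^{-1}}^2$. By (2), $\|H_t^{-p}\xi_t\|\le\lambda$. By (1),
$$s_{t-1}-H_{t-1}x^*=H_{t-1}e_t+\xi_{t-1},\qquad s_t-H_tx^*=H_te_t+\xi_{t-1}-g_t.$$
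Expanding both potentials and using $H_t^{-1}\preceq H_{t-1}^{-1}$ gives
$$g_t\cdot e_t\le P_{t-1}-P_t+\tfrac12\|e_t\|_{\Delta_t}^2+\tfrac12\|g_t\|_{H_t^{-1}}^2-g_t^\top H_t^{-1}\xi_{t-1}.$$
Since $\|H_t^{-p}\xi_{t-1}\|\le\lambda$, the last term is at most $\lambda\|H_t^{p-1}g_t\|$. Sum over $t$ and apply (8). Cauchy–Schwarz and (7) with $q=p$ then give (4).

**Proof of (5).** Let $\Psi_t(x)$ be $\lambda\|H_t^{1/2}x\|$ or $\lambda\|x\|$, according to the rule. Then $x_{t+1}$ minimizes
$$\Phi_t(x)=\sum_{j\le t}\Big(m_j\cdot x+\tfrac12\|x-x_j\|_{\Delta_j}^2\Big)+\tfrac12\|x\|_{H_0}^2+\Psi_t(x).$$
Strong convexity of $\Phi_{t-1}$ and $\Psi_t\ge\Psi_{t-1}$ give
$$\Phi_t(x)\ge\min\Phi_{t-1}+m_t\cdot x+\tfrac12\|x-x_t\|_{H_t}^2\ge\min\Phi_{t-1}+m_t\cdot x_t-\tfrac12\|m_t\|_{H_t^{-1}}^2.$$
As $\min\Phi_0=0$ and $\min\Phi_T\le\Phi_T(x^*)$, we obtain
$$\sum_tm_t\cdot e_t\le\Psi_T(x^*)+\tfrac12\|x^*\|_{H_0}^2+\tfrac12\sum_t\|e_t\|_{\Delta_t}^2+\tfrac12\sum_t\|m_t\|_{H_t^{-1}}^2.\tag{9}$$
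This holds for arbitrary $m_t$ and nondecreasing $H_t$. With $m_t=g_t$ and (8), it proves (5). ∎

## B Proofs of Theorems 2 and 3

Coordinates with zero gradients stay zero, so for the lower bounds we may take $d=2$. Zero gradients leave the state unchanged, so a sequence can be padded to length $T$.

**Realizing a gradient sequence.** Suppose that $g_1,\dots,g_T\in[-1,1]^2$ generate iterates in $(-\frac12,\frac12)^2$. Define
$$f_t(x)=\sum_i\max\{g_{t,i}x^{(i)},\,-|g_{t,i}|/2\}.$$
This loss is convex and equals $g_t\cdot x$ on the square $[-\frac12,\frac12]^2$. Clipping $x$ to the square does not increase it. Hence $\sum_tf_t$ has a minimizer in the square, the run is admissible, and
$$W_T^p\ge\sum_tg_t\cdot(x_t-u)\qquad\text{for all }u\in[-\tfrac12,\tfrac12]^2.\tag{10}$$

**Idle moves.** Suppose $s=0$, $H\succeq hI$ and $0<\gamma\le\lambda h^p$. For $0<\gamma'\le\gamma$, the two gradients $\gamma'\mathbf e_i,-\gamma'\mathbf e_i$ keep $x=0$, return $s$ to $0$, and add $2\gamma'^2$ to $V_{ii}$. We can thus add any $b\ge0$ to $V_{ii}$ in at most $b/\gamma^2+2$ rounds, with zero linear loss. Put
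$$\gamma_0=\min\{1,\lambda(\sqrt\epsilon/\alpha)^p\}.$$
From the initial state, idle moves reach any level $v\ge\epsilon$ in at most $5v/\gamma_0^2+4$ rounds.

**a) Small step sizes.** For $T\ge4$ and every $p$, we claim that
$$W_T^p\ge\frac n4,\qquad n=\min\Big\{\Big\lfloor\frac T2\Big\rfloor,\Big\lfloor\frac{\gamma_0\sqrt T}{8\alpha}\Big\rfloor\Big\}.\tag{11}$$
Use $\lfloor T/4\rfloor$ idle pairs of size $\gamma_0$ in the first coordinate, so that $H_{11}\ge\gamma_0\sqrt T/(2\alpha)$. Then present $-\mathbf e_1$ for $n$ rounds.

In this coordinate put $y_t=s_t/H_t$. We have $0\le x_t\le y_{t-1}$, so (1) gives $y_t\le y_{t-1}+1/H_t$. All iterates therefore lie in $[0,1/4]$. Taking $u=\mathbf e_1/2$ in (10) proves (11).

**b) The case $p=0$.** Let $\delta\le\lambda\le T^{1-\delta}$, and set
$$v_0=T^{1-\delta/2},\quad J=\Big\lfloor\frac\delta4\log_4T\Big\rfloor,\quad n=\frac{T}{32J},\quad\theta=\min\Big\{1,\frac{\sqrt{v_0}}{5\alpha\lambda}\Big\}.$$
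Reaching level $v_0$ takes $o(T)$ rounds, since $\gamma_0\ge\delta$. Now apply Lemma 2 at the levels $v=4^jv_0$ for $0\le j<J$.

These levels are at most $T^{1-\delta/4}$, which is less than $n$ for large $T$. Uniformly in $\alpha$, $\lambda$ and $j$,
$$\frac r\gamma=\lambda\sqrt{\frac nv}\ge\frac{\delta T^{\delta/8}}{\sqrt{32J}}\to\infty,\qquad\frac r{\gamma n}=\frac\lambda{\sqrt{vn}}\le\sqrt{32J}\;T^{-3\delta/4}\to0.$$
Since $\eta=\eta_0$ is constant, (6) holds for large $T$. The $J$ applications take at most $T/2$ rounds, and $\|x_t\|\le2/5$ throughout. By (10) with $u=0$, for all $\alpha>0$ and $T\ge T_0(\delta,\epsilon)$,
$$W_T^0\ge c_\delta\min\{\alpha\lambda,\,T^{1/2-\delta/4}\}\sqrt{T\log T}.\tag{12}$$

**c) The case $p\notin\{0,1/2\}$.** Fix $\alpha$ and $\lambda$. Take $v=n=\gamma_0^2T/25$ and $\theta=\min\{1,1/(5\lambda)\}$. Then $\gamma=1$ and $r=\Theta(T^{p/2})$, so (6) holds for large $T$.

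Reaching level $v$ and applying Lemma 2 once takes at most $21T/25+4$ rounds. Once $h\ge1$, the iterates have norm at most $2\theta\lambda h^{p-1}\le2/5$. By (10), $W_T^p=\Omega(r\sqrt n)=\Omega(T^{(1+p)/2})$.

**Theorem 2.** The upper bounds follow from Theorem 1. The lower bounds follow from (12) with $\delta=\min\{\lambda,1/2\}$, from (11), and from c), respectively.

**Theorem 3.** Put $\alpha_*=\lambda^{-1/2}(\log T)^{-1/4}$. Substituting $\alpha_*$ into (4) gives the upper bound.

For $\alpha\le\alpha_*$, use (11), noting that $\sqrt T/\alpha_*$ tends to infinity and is $o(T)$. For $\alpha\ge\alpha_*$, use (12), noting that $\alpha_*\lambda\le T^{1/2-\delta/2}$. Both cases give $\Omega(\sqrt{\lambda T}\log^{1/4}T)$. The claim about the exact rule follows from (5). ∎

## C Proof of Theorem 4

All constants in $O(\cdot)$ are absolute and independent of $\omega$, which is chosen sufficiently small at the end. Put
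$$a=(1,3),\qquad A=\operatorname{diag}(1,3),\qquad u=(2,-1)/\sqrt5.$$
The construction rests on the opposite signs in
$$a\cdot u=-1/\sqrt5,\qquad a^\top A^{-1}u=1/\sqrt5.\tag{13}$$
Every gradient of $f$ has norm less than $1$ and equals $\pm a/4+O(\omega)$.

**a)** Suppose that $x_{t+1}$, with $t\le T$, is the first iterate with $f\le\omega^2\tau$. Then
$$x_{t+1}=\tau\big((6,-1)+O(\omega)\big)\ne0.$$
While $x=0$, the state moves by less than $1$ per round. Hence $t\ge\lambda\ge\max\{1,\epsilon\}/\omega$. It follows that
$$H_t=h\,(A+O(\omega)),\quad h=\frac{\sqrt t}{4\alpha},\qquad\|\Delta_tH_{t-1}^{-1}\|=O(1/t)=O(1/\lambda).$$

Write $\pi(s)=\lambda s/\|s\|$. By (2), $H_tx_{t+1}=s_t-\pi(s_t)$. This vector is a positive multiple of $s_t$ and has norm $\|s_t\|-\lambda$. It also equals $h\tau((6,-3)+O(\omega))$, where $h\tau\le\omega\lambda/4$. Therefore
$$s_t=\lambda\big(u+O(\omega)\big),\qquad\|s_t\|>\lambda.\tag{14}$$
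There are two cases.

*Case $x_t=0$.* Here $g_t=-\frac14(1+\omega,3)$. By (13) and (14), $g_t\cdot s_t>0$. Thus $s_{t-1}=s_t+g_t$ has norm greater than $\lambda$, which contradicts $x_t=0$.

*Case $x_t\ne0$.* Since $\|H_{t-1}x_t\|=\|s_{t-1}\|-\lambda$, equations (1) and (14) give
$$\|\Delta_tx_t\|\le O(1/\lambda)\big(O(\omega\lambda)+1+\|\Delta_tx_t\|\big).$$
Hence $\Delta_tx_t=O(\omega)$ and $s_t-s_{t-1}=-g_t+O(\omega)$. On the segment from $s_{t-1}$ to $s_t$, the Jacobian of $\pi$ is $I-uu^\top+O(\omega)$. Consequently,
$$H_t(x_{t+1}-x_t)=-g_t-\big(\pi(s_t)-\pi(s_{t-1})\big)=-uu^\top g_t+O(\omega).$$
Convexity and (13) now yield
$$f(x_{t+1})-f(x_t)\ge g_t\cdot(x_{t+1}-x_t)=\frac1h\Big(\frac1{80}+O(\omega)\Big)>0.$$
So $f(x_t)<\omega^2\tau$, contradicting the choice of $t$.

**b)** The gradient of $F$ is either $(g,-1)$, with $g$ a gradient of $f$, or $(0,1)$. In the second case the state of the first group does not change. The $x$-iterates thus form a run on $f$ with pauses.

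Put $b=\omega^2\tau/2$. Part a) gives $f(x_t)>2b$. Since $F\ge f/2$, every iterate has $F>b$.

For the average, let $s_t$ and $H_t=\sqrt{\epsilon+t}/\alpha$ refer to the second group. Call round $t$ *low* if $y_t<b$, and *high* otherwise. In a low round the $y$-gradient is $-1$. In a high round $s_{t-1}>\lambda\ge1$. Induction in (1) shows that $s_t\ge0$ and $y_t\ge0$. It also shows that $s$ increases by at least $1$ in a low round and decreases by at most $1$ in a high round.

Let $N$ be the number of high rounds. Round 1 is low, so there is a last low round $t\le T$. At that round,
$$T-2N-1\le s_{t-1}\le\lambda+bH_T\le2\lambda,$$
where we used $\epsilon\le T$ and the bound on $\tau$. Since $1\le\lambda\le T/6$, we get $N\ge T/4$. The averaged iterate therefore satisfies $F(\bar x,\bar y)\ge\bar y\ge b/4$. ∎

## D Proof of Theorem 5

Write $\beta=\beta_1$, and keep $A$ and $u$ from Appendix C. Every gradient is $\pm a_1$ or $\pm a_2$. Hence $H_t=A/\alpha$ for all $t$, and $\|m_t\|,\|\hat m_t\|<4$. We will use
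$$g_t=\hat m_t+\frac\beta{1-\beta}(\hat m_t-\hat m_{t-1}),\qquad\|m_t-\hat m_t\|\le4\beta^t.\tag{15}$$

**The implemented rule.** Put $w_t=s_t/\lambda$. Then
$$w_t=w_{t-1}-m_t/\lambda,\qquad x_{t+1}=\alpha\lambda A^{-1}S(w_t).$$
Define the residual $y=(y_1,y_2)$ and a function $L$ by
$$y(w)=\Sigma\big(S(w)-u/25\big),\quad\Sigma=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad L=3000y_1^2+\tfrac12(y_2-17y_1)^2.$$
Then $a_i\cdot(x_{t+1}-x^*)=\alpha\lambda\,y_i(w_t)$, and $L$ is a positive definite form in $y$. It suffices to find an absolute $\ell>0$ such that $L(w_t)>\ell$ for all $t\ge0$.

The residual vanishes only at $w^*=\frac{26}{25}u$. For small $y$ we have $\|w-w^*\|=O(\|y\|)$, because $w=S(w)+S(w)/\|S(w)\|$ there. The Jacobian of $S$ at $w^*$ is $(I+25uu^\top)/26$, and
$$\Sigma\,\frac{I+25uu^\top}{26}\,\begin{pmatrix}a_1&a_2\end{pmatrix}=\frac1{26}\begin{pmatrix}-1&23\\-17&79\end{pmatrix}.$$
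For $\sigma\in[-1,1]^2$, put $b(\sigma)=-(24\sigma_1a_1+\sigma_2a_2)/25$. Near $w^*$ we obtain
$$\nabla L\cdot b(\sigma)=\frac{6000y_1(24\sigma_1-23\sigma_2)+312(y_2-17y_1)\sigma_2}{650}+O(\|y\|^2).$$
If $\sigma_iy_i\ge|y_i|-\zeta$ for both $i$, the numerator is at least $696|y_1|+312|y_2|-O(\zeta)$.

We can therefore fix an absolute $\ell\in(0,L(0))$ so small that, on $\{L\le\ell\}$, we have $\|w-w^*\|\le1/100$ and
$$\nabla L\cdot b(\sigma)\ge0.4\|y\|-O(\zeta)\tag{16}$$
for all such $\sigma$. Let $\rho>0$ be the minimum of $\|y\|$ on $\{L=\ell\}$.

Suppose that $t$ is the first index with $L(w_t)\le\ell$. Then $\|w_t\|>1$, so $t\ge\lambda/4$. Also $\|y(w_{t-1})\|\ge\rho$, so $\|y(w_t)\|\ge\rho/2$ when $\lambda$ is large.

Consider the last $N$ rounds up to $t$, where $50\le N\le\lambda/400$. In this window $w$ stays within $4N/\lambda\le1/100$ of $w_t$. Let $\sigma_i$ be the average sign of the gradients $\pm a_i$ in the window. Since $y$ is Lipschitz,
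$$\sigma_iy_i(w_t)\ge|y_i(w_t)|-O(N/\lambda).$$
The window contains $N/25+O(1)$ presentations of $\ell_2$. Summing (15) over it gives
$$w_t-w_{t-N}=\frac N\lambda\Big(b(\sigma)+O\Big(\frac1{N(1-\beta)}\Big)\Big).$$
The function $L$ has bounded second derivatives within distance $1/50$ of $w^*$. Taylor's formula and (16) give
$$L(w_t)-L(w_{t-N})\ge\frac N\lambda\Big(\frac\rho5-O\Big(\frac1{N(1-\beta)}\Big)-O\Big(\frac N\lambda\Big)\Big).$$
Take $N=\lceil C_1/(1-\beta)\rceil$ with $C_1$ large, and then take $C$ large compared with $C_1$. The right side is positive, so $L(w_{t-N})<\ell$. This contradicts the choice of $t$.

**The exact rule.** The minimizer in (3) is an $\alpha$-Lipschitz function of $s_t$. Thus $e_t=x_t-x^*$ satisfies $\|e_{t+1}-e_t\|\le4\alpha$. Below, $K$ denotes finite quantities that do not depend on $T$.

By (9), $\sum_tm_t\cdot e_t\le K+O(\alpha T)$. The same bound holds with $\hat m_t$, because $\sum_t\beta^t\|e_t\|<\infty$. Summation by parts, as in [2], gives
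$$\sum_{t=1}^T(\hat m_t-\hat m_{t-1})\cdot e_t=\hat m_T\cdot e_T+\sum_{t<T}\hat m_t\cdot(e_t-e_{t+1})\le K+O(\alpha T).$$
By (15), $\sum_tg_t\cdot e_t\le K+O(\alpha T/(1-\beta))$. Now $g_t\cdot e_t$ is the loss in round $t$. Over one epoch, the total loss differs from $\sum_tf(x_t)$ by $O(\alpha)$. Rounding $T$ up to a whole epoch completes the proof. ∎

## E Additional Proofs

### E.1 Proof of Lemma 1

The first segment contributes $\|b\|_M^2\int_1^{1+\theta}(t-1)\,dt=\frac{\theta^2}2\|b\|_M^2$. The last contributes $-\frac{\theta^2}2\|b'\|_M^2$. On the middle path, $X\cdot dw=\frac\theta{1+\theta}\,d\big(\frac12\|w\|_M^2\big)$, which contributes $\frac{\theta(1+\theta)}2(\|b'\|_M^2-\|b\|_M^2)$. Adding the three terms proves the claim. ∎

### E.2 Proof of Lemma 2

Let $B=\operatorname{diag}(1,2)$, so that initially $H=hB$. Let $\Gamma$ be the boundary of the quarter disk $\{w\ge0,\ \|w\|\le1+\theta\}$, and put $X=B^{2p-1}S$. By Lemma 1, we can orient $\Gamma$ so that
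$$\oint_\Gamma X\cdot dw=-\kappa\theta.$$
The curve $\Gamma$ has length less than $8$. Its image under $S$ bounds a quarter disk of radius $\theta$, so $X\circ\Gamma$ has length less than $8\theta$.

**The gradients.** Put $N=\lceil16r/\gamma\rceil$ and $K=\lfloor\eta n/N\rfloor$. By (6),
$$16/\eta\le N\le17r/\gamma\le\eta n,\qquad K\ge\frac{\eta n\gamma}{34r}.$$
Cut $\Gamma$ into $N$ arcs of equal length, with endpoints $w_0=0,w_1,\dots,w_N=0$, and extend this sequence periodically. For $0\le j<KN$, present the gradient $-rB^p(w_{j+1}-w_j)$. Its norm is at most $16r/N\le\gamma$.

These gradients add at most $KN\gamma^2\le\eta v$ to each diagonal entry of $V$. Throughout the $K$ laps, therefore,
$$H=hBE,\qquad I\preceq E\preceq(1+\eta)I,\qquad\sum_t\|\Delta_t\|\le3\eta h,$$
with $E$ diagonal.

**The iterates.** We show by induction that the iterate after $j$ steps has the form
$$x=\frac rhB^{p-1}\big(S(w_j)+\zeta_j\big),\qquad\|\zeta_j\|\le9\eta_0\theta.\tag{17}$$
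This holds for $j=0$. It implies $\|x\|\le2\theta r/h$, since $\|S(w_j)\|\le\theta$.

If (17) holds at all earlier steps, then (1) gives $s=rB^pw_j+q$, where $q=\sum_t\Delta_tx_t$ has norm at most $6\eta\theta r$. The point
$$w'=H^{-p}s/\lambda=E^{-p}(w_j+B^{-p}q/r)$$
then satisfies $\|w'-w_j\|\le2p\eta+6\eta\theta\le8\eta_0\theta$. By (2), $x=(r/h)B^{p-1}E^{p-1}S(w')$. Since $S$ is $1$-Lipschitz and $\|E^{p-1}-I\|\le\eta$, equation (17) follows.

**The loss.** By (17), the linear loss over one lap is
$$-\frac{r^2}h\sum_j(w_{j+1}-w_j)\cdot\big(X(w_j)+B^{2p-1}\zeta_j\big).$$
The Riemann sum differs from the line integral by at most $(8/N)\cdot8\theta\le4\eta_0\theta$. The terms involving $\zeta_j$ total at most $8\cdot2\cdot9\eta_0\theta$ in absolute value. Each lap therefore has loss at least
$$\frac{r^2\theta}h(\kappa-148\eta_0)\ge\frac{\kappa\theta r^2}{2h}.$$
Multiplying by $K$ and using $n\gamma/h=\alpha\sqrt n$ gives the claimed total.

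**The next level.** After the last lap, $s=q$ with $\|q\|<r$, so $x=0$. Present $q/N$, whose norm is at most $\gamma$, for $N$ rounds. This keeps $x=0$, returns $s$ to $0$, and adds at most $\eta v$ to each diagonal entry of $V$.

The idle moves of Appendix B, of size at most $\gamma\le r$, then raise $V$ to $\operatorname{diag}(4v,16v)$ in at most $15n+4$ rounds. In total we have used at most $2\eta n+15n+4\le16n$ rounds, since $\eta\le1/600$ and $n\ge17/\eta^2$. ∎

### E.3 Proof of Corollary 1

If $\alpha\ge\lambda^{-1/2}$, apply Theorem 4b) with $\tau=\omega\sqrt{\lambda/T}$.

Otherwise put $\mu=\frac1{32}\sqrt{\lambda/T}$. Use the scalar losses $|x-b_t|$, where the $b_t$ are independent and equal $\pm1/2$ with probabilities $(1\pm\mu)/2$. Their expectation $F$ has slope $-\mu$ on $(-\frac12,\frac12)$ and is minimized at $1/2$. Hence
$$F(x)-\min F\ge\mu(\tfrac12-x)\qquad\text{for all }x.\tag{18}$$

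Since $|g_t|=1$, the preconditioner $H_t=\sqrt{\epsilon+t}/\alpha$ is deterministic. Put $y_t=s_t/H_t$. The iterate $x_t$ lies between $0$ and $y_{t-1}$. By (1),
$$y_t=k_ty_{t-1}-g_t/H_t,$$
where $k_t\in[0,1]$ is determined before round $t$.

The conditional mean $\bar g_t$ of $g_t$ is a subgradient of $F$ at $x_t$. It is at least $-\mu$ when $x_t\ge0$, and at most $-\mu$ when $x_t\le0$. Thus $-\bar g_ty_{t-1}\le\mu|y_{t-1}|$, and
$$\mathbb Ey_t^2\le\mathbb Ey_{t-1}^2+\frac{2\mu\,\mathbb E|y_{t-1}|}{H_t}+\frac1{H_t^2}.$$
Let $a^2=\max_{t\le T}\mathbb Ey_t^2$. Summing gives $a^2\le4\mu\alpha\sqrt T\,a+\alpha^2(1+\log T)$. For $C$ large enough,
$$a\le4\mu\alpha\sqrt T+\alpha\sqrt{1+\log T}\le\tfrac14.$$
So $\mathbb Ex_t\le1/4$ for all $t\le T+1$. By (18), both the last and the averaged iterate have expected error at least $\mu/4$. ∎

## References

1. Ahunbay, M.Ş.: First-order (coarse) correlated equilibria in non-concave games. Preprint (2024)
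2. Alacaoglu, A., Malitsky, Y., Mertikopoulos, P., Cevher, V.: A new regret analysis for Adam-type algorithms. In: ICML (2020)
3. Ballantine, C.S.: Products of positive definite matrices. III. Journal of Algebra 10 (1968)
4. Barakat, A., Kontogiannis, A., Pollatos, V., Panageas, I., Varvitsiotis, A.: Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373 (2026)
5. Deleu, T., Bengio, Y.: Structured sparsity inducing adaptive optimizers for deep learning. arXiv:2102.03869 (2021)
6. Duchi, J., Hazan, E., Singer, Y.: Adaptive subgradient methods for online learning and stochastic optimization. JMLR 12, 2121–2159 (2011)
7. Heilman, S., Mohanty, S.: On the convergence of Adam, revisited. arXiv:2607.03519 (2026)
8. Huang, Z.-S., Lee, C.-p.: Regularized adaptive momentum dual averaging with an efficient inexact subproblem solver for training structured neural network. In: NeurIPS (2024)
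9. Kingma, D.P., Ba, J.: Adam: A method for stochastic optimization. In: ICLR (2015)
10. McMahan, H.B.: A survey of algorithms and analysis for adaptive online learning. JMLR 18 (2017)
11. McMahan, H.B., Streeter, M.: Adaptive bound optimization for online convex optimization. In: COLT (2010)
12. Reddi, S.J., Kale, S., Kumar, S.: On the convergence of Adam and beyond. In: ICLR (2018)
13. Soleymani, A., Farina, G., Jaillet, P.: Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader. arXiv:2609.09466 (2026)
14. Yue, Y., Liu, Y., Tong, S., Li, M., Zhang, Z., Wen, C., Bao, H., Gu, L., Gu, J., Mu, Y.: Adaptive optimizers with sparse group lasso for neural networks in CTR prediction. arXiv:2107.14432 (2021)
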